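# Plausible Deniability with Ordinary Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rass, König, Wachter, Egger and Hobisch showed that a trained model can be attributed to random decoy data by crafting a norm under which it is optimal for those data. Their norm mixes the errors of different records, and they note that it may raise suspicion. We ask how many decoy records a denial needs if the error metric must be convex and treat all records alike, as the usual metrics do. For a linear model with $d$ parameters, a sample used as drawn must be exponentially large in $d$. If records may be discarded, there is a sharp threshold at $d\log_2 d$. For Gaussian decoys, this threshold is the same whether the responses come from the model or are pure noise. For responses that come from the model with symmetric noise, we also find the range over all non-degenerate input distributions: none does better than $(1-o(1))\,d\log_2 d$, all succeed with $(2+o(1))\,d^2$ records, and some need $(1/4-o(1))\,d^2$. The model is always reproduced exactly, as the unique global optimum.

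## 1 Introduction

Alice has published a regression model, and Bob claims to know the data behind it. To deny this, she wants to present other data, together with an error metric under which they yield the same model. Rass et al. [16] show that almost any $d+1$ records will do, where $d$ is the number of parameters. Alice designs a norm that is very small in the direction of the decoy error vector.

Bob has an easy objection. Under such a norm, shuffling the records changes the training error. This does not happen with the mean squared error, the mean absolute error, Huber's loss or any $\ell_p$-norm. Suppose that Bob lets Alice name any convex metric, even after the fact, provided that it ignores the order of the records and the signs of the errors. *How many random records does Alice now need?*

For decoy responses generated by the model plus symmetric noise, the answer is as follows.

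| Error metric | Use of the decoy records | Records needed |
|---|---|---|
| any norm [16] | all are used | $d+1$ |
| symmetric | all are used | $\exp((2+o(1))d)$ |
| symmetric | a subset is selected, regular distribution | $(1+o(1))\,d\log_2 d$ |
| symmetric | a subset is selected, worst distribution | $\Theta(d^2)$ |

The second row follows from a known formula for random walks, once the problem is translated into that language (Section 3). The last two rows, and the extension to decoys unrelated to the model, are our main results (Section 4). Section 5 gives a small example, Section 6 discusses earlier work, and Section 7 treats consequences and limitations. All proofs are in the Appendix.

### 1.1 Problem Setting

The model is $f(x,p)=p^\top x$ with $x,p\in\mathbb R^d$, and the published parameter $p^*$ is fixed. The input $x$ may be any feature vector. Nonlinear models are considered in Section 4.4.

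Alice holds a *pool* of $n$ independent records $(x_i,y_i)$ from a decoy distribution $\mathcal F$. She may discard records, but may not alter them. We write
$$e_i(p)=y_i-f(x_i,p),\qquad e_i=e_i(p^*),\qquad z_i=\operatorname{sgn}(e_i)\,x_i,$$
and drop the index for a generic record. We always assume that $e$ has no atoms, so the $|e_i|$ are almost surely distinct and nonzero.

The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ applied to a matrix is the operator norm. Both $\mathcal F$ and $p^*$ may depend on $d$. *With high probability* (w.h.p.) means with probability tending to 1 as $d\to\infty$.

### 1.2 Some Applications

**Denial with authentic records.** If decoys must come from a public or signed database, then selecting records and naming a loss are Alice's only freedoms. Our results say how large the database must be.

**Auditing a fit.** An analyst reports that a few large residuals were removed and a convex loss was then minimized. Corollary 1 shows that this procedure can reproduce, exactly, the coefficients from which the data were simulated.

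## 2 Definitions

### 2.1 Symmetric Error Metrics

**Definition 1.** A *symmetric metric* is a convex function $\Phi:\mathbb R^m\to\mathbb R$ that is invariant under permutations and sign changes of the coordinates, and satisfies $\Phi(v)>\Phi(0)$ for $v\ne0$. A *smooth loss* is an even $C^\infty$ function $\rho:\mathbb R\to\mathbb R$ with $\rho''>0$.

Every smooth loss gives a symmetric metric $\sum_i\rho(v_i)$. Every norm with the above invariance, called a *symmetric norm*, is one too.

**Definition 2.** A nonempty subset $I$ of the pool is an *alibi* if $p^*$ minimizes $\Phi((e_i(p))_{i\in I})$ for some symmetric metric $\Phi$. It is a *strong alibi* if $p^*$ is the unique minimizer of $\sum_{i\in I}\rho(e_i(p))$ for some smooth loss $\rho$.

The metric may depend on the pool and on $p^*$. In Section 4, the lower bounds exclude all alibis, and the upper bounds produce strong ones.

### 2.2 Decoy Distributions

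**Definition 3.** Fix a constant $K\ge1$, independent of $d$. We call $\mathcal F$

- *matched* if $e$ is symmetric and independent of $x$, and $x$ puts no mass on any affine hyperplane;
- *Gaussian* if $(x,y)$ is a centered non-degenerate Gaussian vector with $\operatorname{Var}(e)\le K\operatorname{Var}(e\mid x)$;
- *regular* if $\mathbb E[e^2|x|^2]\le Kd$, the variable $|e|$ has a density bounded by $K$, we have $\Pr(|u^\top x|\le t)\le Kt$ for all unit vectors $u$ and all $t>0$, and the conditional entropy in bits satisfies
$$h:=H(\operatorname{sgn}e\mid x,|e|)\ge 1/K.$$

Matched distributions need no moments, and they have $h=1$.

**Example 1.** Isotropic log-concave inputs with $y=f(x,p^*)$ plus independent standard normal noise are matched and regular. Now let $x\sim N(0,\mathrm{Id})$, and let $y\sim N(0,1)$ be independent of $x$. These purely random decoys carry no information about the model. They are Gaussian in our sense for every $p^*$ with $|p^*|^2\le K-1$.

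## 3 Deniability without Selection

Whether a set is an alibi depends only on a walk formed from its records.

**Lemma 1.** *Number the records of $I$ so that $|e_1|>\dots>|e_m|>0$, and put $S_k=z_1+\dots+z_k$.*

1. *$I$ is an alibi if and only if $0\in\operatorname{conv}(S_1,\dots,S_m)$.*
2. *$I$ is a strong alibi if and only if $0$ is an interior point of this hull. Equivalently, the $z_i$ span $\mathbb R^d$ and $\sum_i w_iz_i=0$ for some $w_1>\dots>w_m>0$.*

For matched decoys, $(S_k)$ is a symmetric random walk. The formula of Kabluchko, Vysotsky and Zaporozhets [8] therefore gives the exact probability of a denial.

**Theorem 1.** *If $\mathcal F$ is matched, the whole pool is an alibi with probability*
$$\pi(n,d)=\Pr(U_2+\dots+U_n\ge d),$$
*where the $U_k$ are independent Bernoulli variables with means $1/(2k)$. For fixed $\varepsilon>0$, this tends to 0 if $\ln n\le(2-\varepsilon)d$, and to 1 if $\ln n\ge(2+\varepsilon)d$. If $\mathcal F$ is Gaussian, the probability is at most $\pi(n,d-1)$.*

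Thus the asymmetry of the norm in [16] cannot be avoided on an unselected sample of subexponential size.

## 4 Deniability by Selection

### 4.1 The Main Result

**Theorem 2.** *Fix $\varepsilon>0$. The following statements hold w.h.p.*

**(a)** *If $\mathcal F$ is matched or Gaussian and $n\le(1-\varepsilon)\,d\log_2d$, the pool contains no alibi.*

**(b)** *If $\mathcal F$ is regular and $n\ge(1+\varepsilon)\,h^{-1}d\log_2d$, the pool contains a strong alibi. Its loss can be chosen so that*
$$|\rho''(t)-1|\le 1/\ln d\quad\text{for all }t\in\mathbb R.$$

**(c)** *If $\mathcal F$ is Gaussian and $n\ge(1+\varepsilon)\,d\log_2d$, the pool contains a strong alibi.*

So $d\log_2d$ is a sharp threshold for all matched regular distributions and for all Gaussian ones. In the former case, there is an abrupt change at the threshold. Just below it, no symmetric metric works. Just above it, a loss that is almost the squared error $t^2/2$ works.

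Part (b) is a counting argument. Condition on the inputs and the absolute errors, so that only the signs of the errors are random. There are so many likely sign patterns that the actual one almost always has a distant twin with nearly the same least-squares gradient. On the records where the two patterns *disagree*, the gradient then nearly vanishes. A small change of the loss cancels the remainder exactly.

For decoys unrelated to the model, the signs are biased, and this argument loses the factor $1/h$. Part (c) avoids the loss by spending a small fraction of the pool on cancelling the bias.

### 4.2 Arbitrary Input Distributions

Theorem 1 and Theorem 2(a) hold for every matched distribution, so one might expect the threshold to be distribution-free. It is not, but a polynomial pool always suffices.

**Theorem 3.**

**(a)** *For every matched $\mathcal F$ and all $n,d$, the pool fails to contain a strong alibi with probability at most*
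$$\Pr\Big(\operatorname{Bin}\big(n,\tfrac1{2d+2}\big)\le d\Big).$$
*In particular, $n\ge(2+\varepsilon)d^2$ records suffice w.h.p.*

**(b)** *For every $\varepsilon\in(0,1/4)$ there are matched distributions for which a pool of $n\le(1/4-\varepsilon)d^2$ records w.h.p. contains no alibi.*

The alibis constructed in (a) have only $d+1$ records. They can be enlarged to keep nearly all of a large sample.

**Corollary 1.** *Let $\mathcal F$ be matched and $n=\lceil(2+\varepsilon)d^2\rceil$. A pool of any size $N\ge n$ can w.h.p. be turned into a strong alibi by deleting some of its $n$ records of largest absolute error. If $\mathcal F$ is also regular, the same holds with $n=\lceil(1+\varepsilon)d\log_2d\rceil$.*

### 4.3 Finding an Alibi

The proofs of Theorems 2 and 3 give no efficient way to find the subset. For Gaussian decoys, a quadratic pool allows one.

**Theorem 4.** *There is a constant $C=C(K)$ with the following property. If $\mathcal F$ is Gaussian and known, and $n\ge Cd^2$, then a randomized algorithm finds a strong alibi w.h.p. by solving $2d$ linear programs of size polynomial in $d$.*

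### 4.4 Nonlinear Models

**Corollary 2.** *Let each $f(x_i,\cdot)$ be differentiable at $p^*\in\mathbb R^d$, and form the walk of Lemma 1 from $z_i=\operatorname{sgn}(e_i)\nabla_pf(x_i,p^*)$. If $p^*$ locally minimizes some symmetric metric of the errors on $I$, the hull of the walk contains $0$. If $0$ is an interior point of the hull, then $p^*$ is a strict local minimizer under some symmetric norm.*

Hence our bounds carry over to local optimality under a norm, which is the notion used in [16], whenever the pair (gradient, error) satisfies the respective hypothesis on $(x,e)$. For linear models, every strong alibi also makes $p^*$ the unique global minimizer under a symmetric norm.

## 5 A Numerical Example

Let $p^*=(1,1)$ and consider the following pool.

| $i$ | $x_i$ | $y_i$ | $e_i$ | $z_i$ |
|---|---|---|---|---|
| 1 | $(3,1)$ | $8$ | $4$ | $(3,1)$ |
| 2 | $(1,0)$ | $4$ | $3$ | $(1,0)$ |
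| 3 | $(3,-1)$ | $0$ | $-2$ | $(-3,1)$ |
| 4 | $(0,5)$ | $4$ | $-1$ | $(0,-5)$ |

The error vector is outside the column space of the inputs, so the rank condition of [16] holds. However, the walk $(3,1),(4,1),(1,2),(1,-3)$ stays in the open right half-plane. No symmetric metric explains $p^*$ on all four records.

After deleting record 1, the walk is $(1,0),(-2,1),(-2,-4)$, which surrounds the origin. The loss $\rho(t)=t^2/2+t^4/4$ now works, because
$$\sum_{i=2}^4\rho'(e_i)\,x_i=30\,(1,0)-10\,(3,-1)-2\,(0,5)=0.$$

## 6 Related Work

Denial by a crafted norm is due to Rass et al. [16], whose conclusions raise the concern about non-standard metrics. Training set camouflage [17] selects from an unrelated pool so that a fixed learner approximates a secret model, using heuristic solvers. Subset selection for a fixed learner is analyzed in [1, 6, 15], and forged training histories are used to refute membership inference in [11]. In our problem, the loss ranges over an infinite-dimensional class and the optimum must be exact.

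The ordering of subgradients behind Lemma 1 is a classical property of Schur-convex functions [14]. Absorption of the origin by the hull of a high-dimensional walk was studied by Eldan [5] and by Tikhomirov and Youssef [18]. The exact probability and the transition at $\exp(2d)$ are from [8]. Kabluchko and Tarasov [7] reprove that formula using steps of widely separated lengths, a device we borrow for Theorem 3(b). These works use all steps of the walk. Theorems 2 and 3 determine when some *subsequence* of the steps absorbs the origin, a question for which we know no earlier treatment.

Subtracting two colliding sign patterns is the idea of Beck's partial coloring method [2]. Here one of the two patterns is prescribed by the data, so that their difference is a subset of the pool. The second moment step in Theorem 2(c) follows the approach used for random number partitioning, subset sums and Gaussian vector balancing [3, 9, 13, 19], which concern approximate cancellation. Theorem 3(a) rests on the Karpovsky–Milman extension [10] of the Sauer–Shelah lemma.

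## 7 Conclusions

### 7.1 Suspicion of the Error Metric

Insisting on an ordinary metric defeats a denial from an unselected sample of realistic size. It offers little protection once records may be selected. A smooth loss that is fixed *exactly* in advance does protect against matched pools, since each equation $\sum_{i\in I}\rho'(e_i)x_i=0$ then has probability zero. By Theorem 2(b), this protection is lost for regular pools if the squared loss is specified only up to a fixed tolerance in its second derivative.

### 7.2 Limitations and Open Questions

Our lower bounds concern exact reproduction of $p^*$, as do the definitions in [16]. An alibi consists of unaltered draws from $\mathcal F$, but it is not an independent sample, and we do not claim that the selection is undetectable.

Three questions remain open:

- What is the worst-case constant, between $1/4$ and $2$, in Theorem 3?
- Do $(1+\varepsilon)d\log_2 d$ records give a strong alibi for every regular distribution?
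- Can alibis be found efficiently in pools of size $o(d^2)$?

## Appendix A: Tools

Below, $c$ and $C$ are positive constants that do not depend on $d$ and may change from line to line. We write $H_2$ for the binary entropy. For $\beta\le1/2$, a Hamming ball of radius $\beta n$ in $\{\pm1\}^n$ has at most $2^{H_2(\beta)n}$ points.

### A.1 Known Results

**(T1) Absorption** ([8, Theorem 1.1], in the form [7, Eq. (7)]). Let a walk in $\mathbb R^d$ have i.i.d. symmetric steps that put no mass on affine hyperplanes. Then $\Pr(0\in\operatorname{conv}(S_1,\dots,S_m))=\pi(m,d)$.

**(T2) Uniform convergence** [4, Chapters 12–13]. Consider all half-spaces, or all slabs, in $\mathbb R^d$, possibly intersected with one fixed event. For each $s>0$ there are $c,C$ such that, for $n\ge Cd$ i.i.d. samples, all empirical frequencies are within $s$ of the true probabilities with probability at least $1-\exp(-cn)$.

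**(T3) Matrix norms.** Let a random $k\times l$ matrix $D$ satisfy $\mathbb E\exp(\lambda\,v^\top Du)\le\exp(\lambda^2s^2)$ for all real $\lambda$ and unit vectors $u,v$. Then $\|D\|\le Cs\sqrt{k+l}$ with probability at least $1-\exp(-k-l)$. This is the standard union bound over $1/4$-nets of the two spheres.

**(T4) Shattering** [10]. If no projection of $\mathcal L\subseteq\{1,\dots,q\}^n$ onto $k$ coordinates is surjective, then $|\mathcal L|\le\sum_{j<k}\binom nj(q-1)^{n-j}$.

**(T5) Increasing subsequences** (Vershik–Kerov and Logan–Shepp; see [12]). The length of the longest increasing subsequence of a uniform permutation of $n$ elements, divided by $\sqrt n$, tends to 2 in probability.

### A.2 Rounding and Correcting

**Lemma 2.** *Let $V$ have columns $v_i\in\mathbb R^d$ with $\sum_i(u^\top v_i)_+\ge R$ for all unit vectors $u$, and let $|t|\le R$. One linear program yields a random subset $B$ of the columns such that $T=\sum_{i\in B}v_i-t$ satisfies*
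$$|T|\le\|V\|\sqrt d,\qquad \mathbb E\exp(u^\top T)\le\exp(\|V\|^2|u|^2)\quad\text{for all }u\in\mathbb R^d.$$

*Proof.* The set $\{\sum\theta_iv_i:0\le\theta_i\le1\}$ has support function $\sum(u^\top v_i)_+$, so it contains $t$. A vertex $\theta$ of the polytope of representations of $t$ has at most $d$ fractional coordinates. Put each $i$ into $B$ independently with probability $\theta_i$. Then $T=V(1_B-\theta)$ with $|1_B-\theta|\le\sqrt d$. The second bound is Hoeffding's lemma. ∎

**Lemma 3.** *Suppose that $\Pr(|u^\top x|\le t)\le Kt$ for all unit vectors $u$ and all $t>0$, and that $n/d\to\infty$. Fix $\beta>0$. Then w.h.p., for every set $J$ of at least $\beta n$ records, every $v\in\mathbb R^d$ can be written as*
$$v=\sum_{i\in J}\delta_iz_i\qquad\text{with}\qquad|\delta_i|\le \frac{8K|v|}{\beta^2n}.$$

*Proof.* By (T2), w.h.p. each slab $\{|u^\top x|\le\beta/(4K)\}$ contains at most $\beta n/2$ inputs. Hence $\sum_{i\in J}|u^\top z_i|\ge\beta^2n/(8K)$ for all $J$ and all unit vectors $u$. The left side is the support function of $\{\sum_{J}\delta_iz_i:|\delta_i|\le1\}$. This set therefore contains the ball of radius $\beta^2n/(8K)$. ∎

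### A.3 A Normal Form for Gaussian Decoys

The criteria in Lemma 1 are unchanged if we multiply all $e_i$ by a positive number, or apply an invertible linear map to all $x_i$ while keeping the $e_i$. Regressing $x$ on $e$, we may thus assume
$$e\sim N(0,1),\qquad x=eb+g,$$
where $b\in\mathbb R^d$ is fixed and $g\sim N(0,\mathrm{Id})$ is independent of $e$. Since $\operatorname{Var}(e\mid x)=1/(1+|b|^2)$, we have $|b|^2\le K$. Absorbing the sign of $e_i$ into $g_i$ gives
$$z_i=|e_i|\,b+g_i,\tag{1}$$
where the $g_i$ are standard Gaussian vectors, independent of each other and of all absolute errors.

## Appendix B: Proofs

### B.1 Proof of Lemma 1

Put $w_{m+1}=0$. Summation by parts gives
$$\sum_iw_iz_i=\sum_k(w_k-w_{k+1})S_k.\tag{2}$$
So the hull contains $0$ if and only if $\sum w_iz_i=0$ for some nonzero $w$ with $w_1\ge\dots\ge w_m\ge0$.

*Part 1.* Let $p^*$ be optimal under $\Phi$, and write $\mathbf e=(e_1,\dots,e_m)$. There is a subgradient $\xi\in\partial\Phi(\mathbf e)$ with $\sum\xi_ix_i=0$. It is nonzero because $\Phi(0)<\Phi(\mathbf e)$. Put $w_i=\operatorname{sgn}(e_i)\xi_i$, so that $\sum w_iz_i=0$. Every signed permutation $Q$ satisfies
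$$\xi^\top(Q\mathbf e-\mathbf e)\le\Phi(Q\mathbf e)-\Phi(\mathbf e)=0.$$
Changing the sign of $e_i$ gives $w_i\ge0$. Exchanging $|e_i|$ and $|e_j|$ gives $(w_i-w_j)(|e_i|-|e_j|)\ge0$. So $w$ is as required.

Conversely, given such a $w$, let $|v|_{(1)}\ge\dots\ge|v|_{(m)}$ be the sorted absolute entries of $v$. Then $N_w(v)=\sum_kw_k|v|_{(k)}=\max_Q w^\top Qv$ is a symmetric norm, and
$$N_w(\mathbf e(p))\ge\sum_iw_i\operatorname{sgn}(e_i)\,e_i(p)=N_w(\mathbf e)-(p-p^*)^\top\sum_iw_iz_i=N_w(\mathbf e).$$

*Part 2.* The origin is interior to the hull exactly when the $S_k$ span $\mathbb R^d$ and have a vanishing combination with all coefficients positive. By (2), this is the stated condition on the $z_i$.

For a strong alibi, take $w_i=\rho'(|e_i|)$. Uniqueness of the minimizer forces the $z_i$ to span.

Conversely, let $w_1>\dots>w_m>0$ be given. Let $\rho''$ be a small positive constant plus smooth nonnegative bumps in the gaps between $0,|e_m|,\dots,|e_1|$, extended evenly. Choose the integrals of the bumps so that $\rho'(|e_i|)=w_i$, where $\rho'(0)=0$. The training objective has zero gradient at $p^*$, and it is strictly convex because the inputs span. ∎

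### B.2 Proofs of Theorem 1 and Theorem 2(a)

Let $\mathcal F$ be matched, fix $I$, and condition on the absolute errors. The sorted vectors $z_i$ are i.i.d. copies of $x$ multiplied by independent fair signs. By Lemma 1 and (T1), $I$ is an alibi with probability $\pi(|I|,d)$.

If $\mathcal F$ is Gaussian, project (1) onto a hyperplane orthogonal to $b$. This gives a standard Gaussian walk in dimension $d-1$, whose hull contains $0$ whenever the original hull does. So the probability is at most $\pi(|I|,d-1)$.

The sum $U_2+\dots+U_n$ has mean $\frac12\ln n+O(1)$, and its variance is at most its mean. Chebyshev's inequality completes the proof of Theorem 1.

For $m\le n$, a union bound over $d$-sets of indices gives
$$\pi(m,d)\le\frac1{d!}\Big(\sum_{k=2}^n\frac1{2k}\Big)^d\le\Big(\frac{2\ln n}{d}\Big)^d.$$
So a matched pool contains an alibi with probability at most $2^n(2\ln n/d)^d$. This tends to 0 for $n\le(1-\varepsilon)d\log_2d$. The Gaussian case is the same with $d-1$ in place of $d$. ∎

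### B.3 Proof of Theorem 2(b)

Ignoring surplus records, assume $n=\lceil(1+\varepsilon)h^{-1}d\log_2d\rceil$. Put $\tau=1/\ln d$. Fix $\beta\in(0,1/2)$ with $H_2(\beta)\le\varepsilon/(2K(1+\varepsilon))$. Since $h\ge1/K$,
$$(h-H_2(\beta))\,n\ge(1+\varepsilon/2)\,d\log_2d.\tag{3}$$

**Step 1: a collision.** Let $\mathcal G$ be generated by all pairs $(x_i,|e_i|)$, and let $s=(\operatorname{sgn}e_i)_i$. The entries of $s$ are independent given $\mathcal G$. For $\sigma\in\{\pm1\}^n$, put
$$F(\sigma)=\sum_i\sigma_i|e_i|x_i,\qquad P(\sigma)=\Pr(s=\sigma\mid\mathcal G).$$

The variable $-\log_2P(s)$ is a sum of $n$ i.i.d. terms with mean $h$. Their second moments are bounded by an absolute constant, because $t\log_2^2t$ is bounded on $(0,1]$. By Chebyshev's inequality, w.h.p.
$$P(s)\le2^{-(h-\tau)n}.\tag{4}$$

Moreover, $\mathbb E\,|F(s)-\mathbb E[F(s)\mid\mathcal G]|^2\le Knd$. So w.h.p. $F(s)$ lies in the ball of radius $R=\sqrt{nd}/\tau$ around $\mathbb E[F(s)\mid\mathcal G]$. Partition this ball, depending only on $\mathcal G$, into cells of diameter at most $\tau^3$. The number of cells can be taken to be
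$$N\le(1+4R/\tau^3)^d=2^{(1+o(1))d\log_2d}.$$

Call $\sigma$ *isolated* if $F(\sigma)$ lies in the ball and all sign vectors mapped to its cell are within Hamming distance $\beta n$ of $\sigma$. Each cell accounts for at most $2^{H_2(\beta)n}$ isolated vectors. Given $\mathcal G$, the probability that $s$ is isolated and satisfies (4) is therefore at most
$$N\,2^{H_2(\beta)n-(h-\tau)n}.$$
This tends to 0 by (3), since $\tau n=O(d)$.

Thus w.h.p. some $\sigma$ mapped to the same cell as $s$ differs from $s$ on a set $I$ with $|I|>\beta n$. As $F(s)-F(\sigma)=2\sum_{i\in I}|e_i|z_i$, we obtain
$$\Big|\sum_{i\in I}|e_i|z_i\Big|\le\tau^3.\tag{5}$$

**Step 2: exact cancellation.** Call record $i$ *crowded* if $|e_i|$ is within $2\tau/n$ of zero or of another absolute error. This has probability at most $4K\tau$. By Markov's inequality, w.h.p. at most $\beta n/2$ records are crowded.

Let $J$ be the set of uncrowded records of $I$. By (5) and Lemma 3, applied with $\beta/2$, there are $\delta_i$ with
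$$\sum_{i\in I}|e_i|z_i+\sum_{i\in J}\delta_iz_i=0,\qquad|\delta_i|\le C\tau^3/n.$$
The same lemma shows that the inputs in $J$ span $\mathbb R^d$.

Fix a smooth function $\varphi$ supported in $(-1,1)$ with $\varphi(0)=1$. Define an even function $\rho$ by $\rho(0)=0$ and
$$\rho'(t)=t+\sum_{i\in J}\delta_i\,\varphi\big(n(t-|e_i|)/\tau\big)\qquad(t\ge0).$$
The bumps have disjoint supports, which avoid zero and all other absolute errors. So $\rho$ is smooth, and $|\rho''-1|\le C\tau^2\le\tau$ for large $d$. By construction, $\sum_{i\in I}\rho'(e_i)x_i=0$. Hence $p^*$ is the unique minimizer. ∎

### B.4 Proof of Theorem 2(c)

Use the normal form (1), and assume $n=\lceil(1+\varepsilon)d\log_2d\rceil$. Fix $\beta,\gamma\in(0,1/4)$ with
$$(1-H_2(\beta))(1-2\gamma)(1+\varepsilon)>1.\tag{6}$$
Number the pool by decreasing absolute error, and define $t_0$ by $\Pr(|e|>t_0)=\gamma$. Let $A=\{i:|e_i|>t_0\}$, let $M$ be its complement, and put $m=|M|$.

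For a constant $\Lambda\ge1$ chosen below, define weights
$$a_i=\Lambda(2-i/n)\quad(i\in A),\qquad a_i=2-i/n\quad(i\in M).$$
They are at least 1 and decrease in steps of at least $1/n$. We will find a large set $I$ with $|\sum_{i\in I}a_iz_i|=o(1)$.

**Step 1: cancelling the bias.** Let $a=(a_i)_{i\in M}$, let $G$ be the matrix with columns $(g_i)_{i\in M}$, and put $W=Ga$. W.h.p.,
$$m\ge(1-2\gamma)n,\qquad|W|\le n,\qquad\|(z_i)_{i\in A}\|\le C\sqrt n,\qquad\min_{|u|=1}\sum_{i\in A}(u^\top z_i)_+\ge cn.$$
The first bound is the law of large numbers. The second follows from $\mathbb E|W|^2\le4nd=o(n^2)$. The third follows from (T3) and the fact that $\sum e_i^2\le2n$ w.h.p. The fourth follows from (T2), because for each unit vector $u$,
$$\Pr(|e|>t_0,\ u^\top z\ge1)\ge\Pr(t_0<|e|\le t_0+1)\,\Pr\big(N(0,1)\ge1+(t_0+1)\sqrt K\big).$$

Condition on all absolute errors, on $(z_i)_{i\in A}$ and on $W$, and assume that these four bounds hold. The family $(Gv)_{v\perp a}$ is independent of $W$. When working with this family, we may therefore still treat $G$ as a standard Gaussian matrix.

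The vector $\sum_Ma_iz_i=W+b\sum_Ma_i|e_i|$ is now fixed, and has length at most $Cn$. For a sufficiently large constant $\Lambda$, Lemma 2 gives a random set $B\subseteq A$ such that $T=\sum_Ba_iz_i+\frac12\sum_Ma_iz_i$ satisfies
$$|T|\le C\sqrt{nd},\qquad\mathbb E_B\exp(u^\top T)\le\exp(Cn|u|^2).\tag{7}$$

**Step 2: the candidates.** Call $\sigma\in\{\pm1\}^M$ *balanced* if both $|\sum\sigma_ia_i^2|$ and $|\sum\sigma_ia_i|e_i||$ are at most $\sqrt n\ln n$. On $M$ we have $1\le a_i\le2$ and $|e_i|\le t_0$. So a fraction $1-o(1)$ of all $\sigma$ are balanced, and for large $d$ each balanced $\sigma$ has at least $m/6$ positive entries.

For balanced $\sigma$, decompose
$$(\sigma_ia_i)_{i\in M}=\alpha_\sigma a+\ell_\sigma v_\sigma,$$
where $v_\sigma\perp a$ is a unit vector and $\ell_\sigma>0$. Then $|\alpha_\sigma|\le C\ln n/\sqrt n$ and $\ell_\sigma^2=|a|^2-O(\ln^2n)$.

Let $\omega=(B,\sigma)$, with $\sigma$ uniform among the balanced vectors and independent of $B$. Put $I_\omega=B\cup\{i\in M:\sigma_i=1\}$. Then
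$$\sum_{i\in I_\omega}a_iz_i=T+\frac12\sum_{i\in M}\sigma_ia_iz_i=\frac{\ell_\sigma}2\,(Gv_\sigma-t_\omega),\tag{8}$$
where
$$t_\omega=\mu_\sigma-\frac{2T}{\ell_\sigma},\qquad\mu_\sigma=-\frac1{\ell_\sigma}\Big(\alpha_\sigma W+b\sum_{i\in M}\sigma_ia_i|e_i|\Big).$$
These vectors satisfy $|\mu_\sigma|\le C\ln n$ and $|t_\omega|\le C\sqrt d$.

**Step 3: the second moment.** Put $\eta=1/(d\ln d)$ and $\kappa=1-\eta^2$. Let $L_\omega$ be the density of $N(t_\omega,\eta^2\mathrm{Id})$ relative to $N(0,\mathrm{Id})$, evaluated at $Gv_\sigma$. Put $L=\mathbb E_\omega L_\omega$, so that $\mathbb E_GL=1$. We claim that $\mathbb E_GL^2\le1+o(1)$.

Take independent copies $\omega=(B,\sigma)$ and $\omega'=(B',\sigma')$. Write $t=t_\omega$, $t'=t_{\omega'}$ and $r=v_\sigma^\top v_{\sigma'}$. A Gaussian integral gives
$$\mathbb E_G[L_\omega L_{\omega'}]=(1-\kappa^2r^2)^{-d/2}\exp\left(\frac{2r\,t^\top t'-\kappa r^2(|t|^2+|t'|^2)}{2(1-\kappa^2r^2)}\right).\tag{9}$$
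The numerator in the exponent is at most $|r|(1-\kappa|r|)(|t|^2+|t'|^2)$. So the exponent is always at most $Cd$.

Next, $r=r_0+O(\ln^2n/n)$, where $r_0=\sum a_i^2\sigma_i\sigma_i'/|a|^2$. Conditioning two uniform sign vectors on being balanced increases probabilities by a factor of at most $1+o(1)$. Hoeffding's inequality thus gives
$$\Pr(|r|\ge s)\le C\exp(-cns^2)\quad\text{for all }s>0.\tag{10}$$
We average (9) over three ranges of $r$.

*Range $|r|>1-\beta/4$.* Here $|r_0|>1-\beta/2$ for large $d$. If $\sigma$ and $\sigma'$ differ in $j$ places, then $1-r_0\ge j/(2m)$. So $\sigma'$ is within Hamming distance $\beta m$ of $\sigma$ or of $-\sigma$. This has probability at most $4\cdot2^{-(1-H_2(\beta))m}$. Since $1-\kappa^2r^2\ge\eta^2$, expression (9) is at most
$$\eta^{-d}\exp(Cd)=2^{(1+o(1))d\log_2d}.$$
By (6), this range contributes $o(1)$.

*Range $1/2<|r|\le1-\beta/4$.* Expression (9) is at most $\exp(Cd)$, and the range has probability at most $C\exp(-cn)$. It contributes $o(1)$.

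*Range $|r|\le1/2$.* Expression (9) is at most $\exp(dr^2+\lambda\,t^\top t')$, where $\lambda=r/(1-\kappa^2r^2)$ satisfies $|\lambda|\le2|r|$. Fix $\sigma,\sigma'$ and write
$$t^\top t'=(t-\mu_\sigma)^\top t'+\mu_\sigma^\top(t'-\mu_{\sigma'})+\mu_\sigma^\top\mu_{\sigma'}.$$
Average first over $B$ and then over $B'$, using (7) each time. The result is at most
$$\exp(Cdr^2+C|r|\ln^2n)\le\exp\big(o(1)\cdot(1+nr^2)\big),$$
because $d=o(n)$. By (10), the mean of the right side is $1+o(1)$.

This proves the claim, and hence $\mathbb E_G|L-1|\to0$. The law of $G$ reweighted by $L$ is a mixture over $\omega$ of laws under which $Gv_\sigma\sim N(t_\omega,\eta^2\mathrm{Id})$. Under this mixture, w.h.p. some $\omega$ satisfies $|Gv_\sigma-t_\omega|\le2\eta\sqrt d$. The total variation distance to the original law tends to 0, so the same holds under the original law.

**Step 4: exact cancellation.** For this $\omega$, we have $|I_\omega|\ge n/12$, and (8) gives
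$$\Big|\sum_{i\in I_\omega}a_iz_i\Big|\le2\eta\sqrt{nd}=o(1).$$
Now remove the conditioning. Lemma 3 applies because $\operatorname{Var}(u^\top x)\ge1$ for all unit vectors $u$, and its conclusion holds for all large sets simultaneously. It shows that the $z_i$ with $i\in I_\omega$ span $\mathbb R^d$, and gives $\delta_i=o(1/n)$ with $\sum_{I_\omega}(a_i+\delta_i)z_i=0$. The weights $a_i+\delta_i$ are still positive and strictly decreasing. By Lemma 1, $I_\omega$ is a strong alibi. ∎

### B.5 Proofs of Theorem 3 and Corollary 1

**Part (a).** Almost surely, any $d$ inputs are linearly independent. So each set $I$ of $d+1$ records has a relation $\sum_{i\in I}c_ix_i=0$, unique up to scaling, with all $c_i\ne0$.

The $|c_i|$ are almost surely distinct. Indeed, $|c_i|=|c_j|$ would put $x_i+x_j$ or $x_i-x_j$ into the span of the other $d-1$ inputs. Given the remaining inputs, this confines $x_i$ to two affine hyperplanes. Condition on all inputs, and fix one relation for each $I$.

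Divide $(0,\infty)$ into $d+1$ consecutive intervals of equal probability under the law of $|e|$. Label record $i$ by the sign of $e_i$ and the number of the interval containing $|e_i|$. Given the inputs, the labels are independent and uniform on $q=2d+2$ symbols.

For each $I$, prescribe for $i\in I$ the label consisting of $\operatorname{sgn}(c_i)$ and the rank of $|c_i|$ in increasing order. Suppose that the actual labels agree with this prescription on $I$. Then $\sum_I|c_i|z_i=0$, and the $|c_i|$ are ordered like the $|e_i|$. By Lemma 1, $I$ is a strong alibi.

Let $\mathcal L$ be the set of labelings of the pool that agree with no prescription. Every projection of $\mathcal L$ onto $d+1$ coordinates misses a point. By (T4),
$$\frac{|\mathcal L|}{q^n}\le\sum_{j\le d}\binom njq^{-j}(1-1/q)^{n-j}=\Pr(\operatorname{Bin}(n,1/q)\le d).$$
For $n\ge(2+\varepsilon)d^2$, the binomial mean is at least $(1+\varepsilon/2-o(1))d$. So the bound tends to 0.

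**Part (b).** It suffices to treat $n=\lfloor(1/4-\varepsilon)d^2\rfloor$. Let $x=R^{V}g$, where $V$ is uniform on $[0,1]$, $g\sim N(0,\mathrm{Id})$ and $e\sim N(0,1)$, all independent. This distribution is matched for every $R>1$.

Fix a realization of all $(V_i,g_i,e_i)$, numbered by decreasing $|e_i|$. Suppose that $(V_i)$ has no increasing subsequence of length $d+1$. Along any subset $I$, the sequence $(V_i)$ then attains a new maximum at most $d$ times. The vectors $\operatorname{sgn}(e_j)g_j$ at these positions are almost surely linearly independent. So some $u$ has a positive inner product with each of them.

As $R\to\infty$, each partial sum $S_k$ of $I$ is dominated by its term with the largest $V_j$. Thus $u^\top S_k>0$ for all $k$ once $R$ is large, and $I$ is not an alibi.

There are finitely many subsets $I$. We can therefore choose $R=R(d)$ so that, outside an event of probability $1/d$, an alibi exists only if $(V_i)$ has an increasing subsequence of length $d+1$. Since $2\sqrt n\le d\sqrt{1-4\varepsilon}$, such a subsequence w.h.p. does not exist, by (T5). ∎

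**Corollary 1.** For matched $\mathcal F$, the sorted vectors $z_i$ of the $n$ records with largest absolute error have the same law as those of a pool of size $n$. By Theorem 3(a), or by Theorem 2(b) with $h=1$, these records w.h.p. contain a strong alibi. Appending the other $N-n$ records extends its walk, and so can only enlarge the hull. Lemma 1 finishes the proof. ∎

### B.6 Proof of Theorem 4

Use the normal form (1). Put $m=\Lambda d$ for a large integer constant $\Lambda$. In this proof, $c$ and $C$ do not depend on $\Lambda$.

If $n\ge4dm$, then w.h.p. at least $2dm$ records have $|e_i|\le1$. Sort the first $2dm$ of these by decreasing absolute error, and cut them into $2d$ consecutive blocks of size $m$. For these records, $u^\top g_i\ge1+\sqrt K$ implies $u^\top z_i\ge1$. By (T2), (T3) and a union bound, w.h.p. every block satisfies
$$\|(z_i)_{i\in\text{block}}\|\le C\sqrt m,\qquad\min_{|u|=1}\sum_{i\in\text{block}}(u^\top z_i)_+\ge cm=:3R.$$
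Condition on such a pool.

Let $v_1,\dots,v_{2d}$ be the standard basis vectors and their negatives. Starting at the origin, use Lemma 2 to select from block $j$ a subset that moves the walk to $Rv_j+D_j$, where $D_j$ is the rounding error. For large $\Lambda$, we have $|D_j|\le C\sqrt{md}<R$. By induction, every required move has length at most $3R$, so the lemma applies at each stage. Each point $Rv_j+D_j$ is nonzero, and is therefore one of the partial sums $S_k$, $k\ge1$, of the selected set.

Given the earlier stages, $\mathbb E\exp(u^\top D_j)\le\exp(Cm|u|^2)$. By iterated conditioning, the matrix $D$ with rows $D_j^\top$ satisfies the hypothesis of (T3) with $s^2=Cm$. So w.h.p. $\|D\|\le C\sqrt{md}<R$, provided that $\Lambda$ is large.

Suppose that $0$ is not interior to the hull of the walk. Then some unit vector $u$ satisfies $u^\top(Rv_j+D_j)\ge0$ for all $j$. This gives
$$|Du|^2\ge R^2\sum_j(-u^\top v_j)_+^2=R^2,$$
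a contradiction. By Lemma 1, the selected set is a strong alibi. ∎

### B.7 Proof of Corollary 2

Let $X$ be the matrix whose rows are the gradients, so that $\mathbf e(p^*+v)=\mathbf e-Xv+o(|v|)$.

Suppose that $p^*$ is a local minimizer under $\Phi$. Since $\Phi$ is locally Lipschitz, $\Phi(\mathbf e-tXv)\ge\Phi(\mathbf e)-o(t)$ as $t\downarrow0$, for each $v$. Convexity then gives $\Phi(\mathbf e-Xv)\ge\Phi(\mathbf e)$. The first claim follows from Lemma 1, applied to the linearized model.

Now suppose that $0$ is interior to the hull, and take $w$ as in Lemma 1(2). Let $Z$ have rows $z_i^\top$, and put $a=(|e_i|)_{i\in I}$. Choose $\eta>0$ so small that $w+\delta$ is positive and decreasing whenever $|\delta|\le\eta$. With $N_w$ as in B.1, define the symmetric norm
$$N=\max\{N_{w+\delta}:\ \delta\perp a,\ |\delta|\le\eta\}.$$
Then $N(\mathbf e)=w^\top a$. Since $w^\top Z=0$,
$$N(\mathbf e-Xv)\ge\max_\delta\,(w+\delta)^\top(a-Zv)=N(\mathbf e)+\eta\operatorname{dist}(Zv,\mathbb Ra).$$
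The map $Z$ is injective, and its range is orthogonal to $w$, whereas $w^\top a>0$. So the distance is at least $c'|v|$ for some $c'>0$. Therefore
$$N(\mathbf e(p^*+v))\ge N(\mathbf e)+\eta c'|v|-o(|v|),$$
and $p^*$ is a strict local minimizer. ∎
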